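# JT gravity with matter, quartic matrix models, and the freedom in wormhole amplitudes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which genus expansions are limits of convergent single-trace two-matrix integrals, of the kind proposed by Jafferis, Kolchmeyer, Mukhametzhanov and Sonner as duals of Jackiw–Teitelboim (JT) gravity with matter. Limits are taken coefficient by coefficient, on thermal correlators with inverse temperatures in a fixed countable set. The spectrum of the Hamiltonian $H$ may be confined to several intervals. In this setting an expansion occurs if and only if its disk amplitude is a limit of rescaled matrix traces and its cylinder amplitude is positive semidefinite. No other amplitude is constrained.

Our potentials are sums of squares of constraints that are at most quadratic in the matter operator $\mathcal O$. They store auxiliary matrices in states whose energies go to infinity in the limit. No potential of lower degree in $\mathcal O$ reproduces the JT four-point function, even in a limit.

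Suppose, as in the original proposal, that the JT disk correlators are a scaling limit of chord diagram sums. Then they are compatible with convergent matrix integrals and with a finite double-trumpet, whose matter partition function can be any bounded nonnegative function.

## 1 Introduction

A two-matrix integral combines random matrix statistics for a Hamiltonian $H$ with the eigenstate thermalization hypothesis (ETH) for an operator $\mathcal O$. Jafferis, Kolchmeyer, Mukhametzhanov and Sonner (JKMS) [1,2] proposed that JT gravity coupled to a free scalar is a double-scaling limit of single-trace integrals
$$
\int dH\,d\mathcal O\;e^{-N\operatorname{Tr}V(H,\mathcal O)},\tag{1.1}
$$
extending the duality for pure JT gravity [3]. They fix $V$ order by order from the disk correlators, and then compute cylinder amplitudes from the same data. Two regulators of the disk gave them two different cylinders. Both diverge, and JKMS attribute this to an unstable saddle.

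It is natural to ask how much of this is forced by the disk. Must the cylinder diverge? Is there a nonzero lower bound on it? Do the disk and cylinder determine the other topologies, as they do in a one-cut model of one matrix?

Whether matching the disk is enough to match the other topologies is listed as open in [4, appendix D.4]. The later computations of matter wormholes in these models that we know of either take $\mathcal O$ to be Gaussian [5,6] or work with the diagrammatic expansion [7]. For chord diagrams with one deformation parameter, Miyagawa and Speicher [8] proved that the potential exists as a power series, but this does not make (1.1) converge.

We answer all three questions in the negative. As in [1], we expand each regulated model in genus and then remove the regulator. Inverse temperatures range over a fixed countable set, and the spectrum of $H$ may be confined to several intervals. Our results are the following.

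* In section 2 we state a complete description of the possible limits (Theorem 1). The disk must be a limit of rescaled matrix traces and the cylinder must be positive semidefinite. Subject to these conditions, all amplitudes at all genera can be prescribed at once, using convergent integrals that are quartic in $\mathcal O$.
* This applies to JT gravity with matter, given the scaling limit of chord diagrams used in [1] (Corollary 2). The double-trumpet can vanish, or it can agree with that of the free scalar down to an arbitrarily small wormhole size.
* In section 3 we show that the JT four-point function requires degree at least four (Theorem 3).
* In section 6.3 we give a version that does not use the genus expansion. The thermal traces of any finite-dimensional ensemble of pairs $(H,\mathcal O)$ are limits in distribution of those of quartic single-trace models (Theorem 11).

The proof of Theorem 1 has three steps. Section 4 obtains the desired amplitudes from matrices that are polynomials in Wishart matrices and their traces. Section 5 replaces these polynomials by a triangular system of quadratic equations. Section 6 encodes that system in one pair $(H,\mathcal O)$. We compare with earlier constructions in section 7, and two estimates are left to the appendices.

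## 2 Disk and cylinder data

### 2.1 Thermal correlators and their limits

Fix a countable set $\mathcal T\subset(0,\infty)$ that contains the positive integers. A *thermal word* is an expression
$$
e^{-\beta H}\qquad\text{or}\qquad \mathcal Oe^{-\beta_1H}\cdots\mathcal Oe^{-\beta_kH},\qquad \beta,\beta_i\in\mathcal T .
$$
We take these words, up to cyclic rotation, as the basis of a complex vector space. The adjoint conjugates coefficients and reverses the list of $\beta_i$. Let $\mathcal F$ be the real subspace of self-adjoint elements, so that $\operatorname{Tr}f(H,\mathcal O)$ is real for $f\in\mathcal F$. Forms on $\mathcal F$ are extended complex-linearly when needed.

Following [1, section 7], we write the potential in the eigenbasis of $H$:
$$
\operatorname{Tr}V=\sum_a v_0(E_a)+\sum_{k=1}^K\sum_{a_1,\dots,a_k}v_k(E_{a_1},\dots,E_{a_k})\,\mathcal O_{a_1a_2}\cdots\mathcal O_{a_ka_1}.\tag{2.1}
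$$
We require (2.1) to be real and call $K$ its *degree*. Both matrices are Hermitian and have the flat measure. The spectrum of $H$ is restricted to a finite union $\Sigma$ of compact intervals, on which the couplings $v_k$ are smooth. Neither $\Sigma$ nor the couplings depend on $N$.

A *convergent model* consists of such a potential, an integer $B\ge1$, and a number $\mathcal N>0$ that defines $e^{S_0}=N/\mathcal N$. We require that (1.1) and all moments of thermal traces converge absolutely. We also require that, as $N\to\infty$ through multiples of $B$, the cumulants have asymptotic expansions
$$
\kappa_m(\operatorname{Tr}f_1,\dots,\operatorname{Tr}f_m)\sim\sum_{g\ge0}e^{(2-2g-m)S_0}\,W_{g,m}(f_1,\dots,f_m).\tag{2.2}
$$
The number $\mathcal N$ plays the role of $N_q$ in [1]. The disk amplitude is $W_{0,1}$ and the cylinder amplitude is $W_{0,2}$.

Call a linear functional on $\mathcal F$ *realizable* if it is a pointwise limit of functionals $f\mapsto\lambda\operatorname{Tr}f(H,\mathcal O)$, where $\lambda>0$ and $H,\mathcal O$ are finite Hermitian matrices. Since $\mathcal F$ has a countable basis, pointwise limits of realizable functionals are realizable.

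**Theorem 1.** *Let $W_{g,m}$, for $g\ge0$ and $m\ge1$, be real symmetric $m$-linear forms on $\mathcal F$. The following are equivalent.*

*(a) There is a sequence of convergent models whose amplitudes converge pointwise to $W_{g,m}$ for every $g$ and $m$.*

*(b) $W_{0,1}$ is realizable and $W_{0,2}$ is positive semidefinite.*

*(c) There is a sequence as in (a) whose potentials have degree four and are sums of squares of expressions at most quadratic in $\mathcal O$.*

Clearly (c) implies (a). In any convergent model, $W_{0,2}(f,f)$ is a limit of variances. Also $e^{-S_0}\operatorname{Tr}f$ converges in probability to $W_{0,1}(f)$, so typical samples show that $W_{0,1}$ is realizable. Both properties pass to limits, so (a) implies (b). Sections 4 to 6 prove that (b) implies (c).

### 2.2 JT gravity with matter

We need only a few facts about the gravitational theory. The disk four-point function is [9], [1, section 2.1]
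$$
\int_0^\infty\prod_{i=1}^4\left(ds_i\,\rho(s_i)e^{-\beta_is_i^2}\right)\sqrt{\Gamma_{12}\Gamma_{23}\Gamma_{34}\Gamma_{41}}\left[\frac{\delta(s_1-s_3)}{\rho(s_1)}+\frac{\delta(s_2-s_4)}{\rho(s_2)}+\begin{Bmatrix}\Delta&s_1&s_2\\ \Delta&s_3&s_4\end{Bmatrix}\right].\tag{2.3}
$$
Here $\rho$ and $\Gamma_{ij}$ are positive, and the 6j-symbol is continuous and not identically zero.

On the double-trumpet, with matter partition function $Z(b)$ at neck length $b$, the formulas of [1, section 2.2 and appendix E] take the form
$$
\begin{aligned}
W_{0,2}(e^{-\beta H},e^{-\beta'H})&=\int_0^\infty b\,db\,Z(b)\,Z_{\rm tr}(\beta,b)Z_{\rm tr}(\beta',b),\\
W_{0,2}(\mathcal Oe^{-\beta H},\mathcal Oe^{-\beta'H})&=\int_0^\infty db\,Z(b)\,\psi_\beta(b)\psi_{\beta'}(b),
\end{aligned}\tag{2.4}
$$
and the mixed term vanishes. Here $Z_{\rm tr}=e^{-b^2/4\beta}/\sqrt{4\pi\beta}$, and each $\psi_\beta$ is a real square-integrable function. For the free scalar, $Z_{\rm scalar}(b)=\prod_{k\ge0}(1-e^{-b(\Delta+k)})^{-1}$, and the amplitudes diverge at $b=0$.

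Now consider sums over two-species chord diagrams with crossing weights $0\le q_A,q_B,\tilde q<1$. They are the moments of a pair of bounded self-adjoint operators [10], and they are limits of normalized traces of finite Hermitian matrices [11]. Clipping the eigenvalues of these matrices beyond the limiting operator norms changes them by $o(1)$ in every finite normalized Schatten norm. We may therefore take them uniformly bounded, and then thermal traces converge too. So the chord correlators are realizable, and remain so after affine rescalings of the two operators.

Our application to JT gravity uses one further input.

**Input (C).** *The JT disk correlators are the limit $q_A,q_B\to1$, with $\tilde q=q_A^\Delta$, of the rescaled chord correlators* [1, section 8.2].

The regulated models of JKMS are built on this limit. Its derivation uses the Feynman rules of [12], which JKMS describe as conjectural beyond one matter crossing. We do not reprove it, and only the following corollary uses it.

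**Corollary 2.** *Assume (C), and let $Z\ge0$ be bounded and measurable. There is a sequence of convergent quartic models whose disk amplitudes tend to those of JT gravity with a free scalar and whose cylinder amplitudes satisfy (2.4) in the limit. The limiting amplitudes on all other topologies may be prescribed arbitrarily.*

*Proof.* By (C) the disk is realizable. The form (2.4), extended by zero to the other thermal words, is finite and positive semidefinite. Apply Theorem 1. ∎

One may take $Z=0$, or $Z=Z_{\rm scalar}\mathbf 1_{b>b_0}$ for any $b_0>0$. Any other positive semidefinite extension of (2.4) works equally well. Without (C), Theorem 1 still applies to the chord correlators themselves. This includes the range $q_A+\tilde q>1$, where JKMS find an instability.

## 3 Warming up

### 3.1 Potentials of degree at most three

JKMS observed that their Gaussian model misses the crossed term in (2.3). The obstruction survives arbitrary limits of the couplings.

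**Theorem 3.** *No sequence of convergent models of degree at most three has disk four-point functions converging to (2.3).*

*Proof.* For almost every $H$ the integral over $\mathcal O$ converges, so the cubic part of (2.1) vanishes. The quadratic part depends only on the $|\mathcal O_{ab}|^2$, and the linear part only on the diagonal entries. Given $H$, the entries above the diagonal are thus independent centered Gaussians. Hence $\mathbb E[\mathcal O_{ab}\mathcal O_{bc}\mathcal O_{cd}\mathcal O_{da}\mid H]=0$ for distinct $a,b,c,d$.

For positive integers $\beta_1,\dots,\beta_4$, put
$$
\phi(E_1,\dots,E_4)=e^{-\sum_i\beta_iE_i}\prod_{i<j}(e^{-E_i}-e^{-E_j})^2 .
$$
The sum $\sum\phi(E_a,E_b,E_c,E_d)\mathcal O_{ab}\mathcal O_{bc}\mathcal O_{cd}\mathcal O_{da}$ is the trace of a finite combination of thermal words. Its mean is zero at every $N$, because $\phi$ vanishes when two indices coincide.

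In (2.3) the same combination removes both delta functions. What remains is a moment, in the variables $e^{-s_i^2}\in[0,1]$, of a fixed nonzero finite signed measure. As the $\beta_i$ vary we obtain all of its moments, and these cannot all vanish. ∎

### 3.2 High-energy states as auxiliary matrices

Suppose that $\Sigma$ consists of disjoint intervals $I_j$, which we call *bands*, and that $H$ has $n_j$ eigenvalues in $I_j$. Let $P_j$ be the spectral projections, and let $H_j$ and $\mathcal O_{jk}$ denote the corresponding blocks. For $j\ne k$ define
$$
C_{jk}=iP_j[H,\mathcal O]P_k=i(H_j\mathcal O_{jk}-\mathcal O_{jk}H_k),\qquad C_{kj}=C_{jk}^\dagger .\tag{3.1}
$$
The real Jacobian of $\mathcal O_{jk}\mapsto C_{jk}$ is $\prod_{E_a\in I_j,\,E_b\in I_k}(E_a-E_b)^2$. This is exactly the part of the squared Vandermonde determinant that couples the two bands. For conjugation-invariant integrands, Weyl's integration formula therefore gives
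$$
dH\,d\mathcal O=\frac{\omega_N}{\prod_j\omega_{n_j}}\prod_jdH_j\,d\mathcal O_{jj}\prod_{j<k}dC_{jk},\qquad \omega_m=\frac{\pi^{m(m-1)/2}}{\prod_{k<m}k!}.\tag{3.2}
$$
All measures are Lebesgue measures on the independent real and imaginary parts. Thus two matrices with many bands amount to many matrices with a flat measure.

For example, take two bands and a potential containing
$$
C_{01}C_{10}+\delta^{-2}(\mathcal O_{00}-C_{01}C_{10})^2 .
$$
Shifting $\mathcal O_{00}$ shows that it equals a Wishart matrix plus noise of size $\delta$. If the second band is moved to high energy, it drops out of thermal traces, but $\mathcal O_{00}$ stays non-Gaussian. The rest of the paper develops this example.

## 4 Prescribing the genus expansion

### 4.1 Trace series

We work with finitely many independent $n\times n$ GUE and complex Ginibre matrices, with entries of variance $1/n$. These matrices and their adjoints are the *letters*. There is an absolute constant $c_0\ge1$ such that each letter $G$ obeys
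$$
\mathbb P(\|G\|_{\rm op}>c_0)\le e^{-n},\qquad \mathbb E\|G\|_{\rm op}^{\ell}\le c_0^\ell\quad(\ell\le2n).\tag{4.1}
$$
This follows from the standard Gaussian tail bound for the operator norm [13, Theorem 4.4.5]. Let $\Omega$ be the event that every letter has norm at most $c_0$.

Write $u=n^{-2}$ and $[w]=n^{-1}\operatorname{Tr}w$. A *trace polynomial* is a formal linear combination of monomials $\mu=u^dw_0[w_1]\cdots[w_k]$, where the $w_i$ are words in the letters. The brackets are cyclic, and $[1]=1$. Let $\ell(\mu)$ be the number of letters in $\mu$, and set
$$
\Big\|\sum_\mu a_\mu\mu\Big\|=\sum_\mu|a_\mu|(2c_0)^{\ell(\mu)}.
$$
The completion $\mathcal A$ is a Banach $*$-algebra, and $F\mapsto[F]$ is a contraction. On $\Omega$, each $F\in\mathcal A$ evaluates to a matrix of operator norm at most $\|F\|$. A *scalar* is an element all of whose monomials have $w_0=1$. Scalars are central and can be pulled out of brackets.

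**Lemma 4.** *There are bounded linear functionals $\langle\cdot\rangle_e$ on the scalars, with bounds independent of the number of letters, for which the formal series $\langle F\rangle=\sum_{e\ge0}\langle F\rangle_eu^e$ has the following properties.*

*(i) It is the asymptotic expansion of $\mathbb E[\mathbf 1_\Omega F]$. For a trace polynomial it equals $\mathbb EF$ at every $n$.*

*(ii) The joint cumulant of $m$ scalars, computed with $\langle\cdot\rangle$, is divisible by $u^{m-1}$.*

*(iii) The functional $\langle\cdot\rangle_0$ is multiplicative. If $\mathfrak m$ is its kernel and $F\in\mathfrak m^{2D+1}$, then $\langle F\rangle$ is divisible by $u^{D+1}$.*

The proof is in appendix A. For self-adjoint $h,o\in\mathcal A$, let $w_{g,m}(h,o)$ be the coefficient of $u^{g+m-1}$ in the cumulant of $[f_1(h,o)],\dots,[f_m(h,o)]$, viewed as a form on $\mathcal F$. Each of its values is continuous in $(h,o)$. If $n=\nu e^{S_0}$, the corresponding amplitude in (2.2) is $\nu^{2-2g-m}w_{g,m}$.

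In the rest of this section we fix linearly independent $f_1,\dots,f_p\in\mathcal F$ and use the Wishart matrices $X_a=G_aG_a^\dagger$, for $1\le a\le p+2$, built from independent Ginibre letters.

### 4.2 The disk

We first match the disk at a point where the $p$ observables can be varied independently.

**Lemma 5.** *Let $W_{0,1}$ be realizable and $\epsilon>0$. There are $\nu>0$ and self-adjoint polynomials $\bar h,\bar o,\dot h_b,\dot o_b$ in $X_1,X_2$ such that*
$$
y_a(t)=\Big[f_a\Big(\bar h+\sum_{b=1}^pt_b\dot h_b,\ \bar o+\sum_{b=1}^pt_b\dot o_b\Big)\Big]\tag{4.2}
$$
*satisfies $|\nu\langle y_a(0)\rangle_0-W_{0,1}(f_a)|<\epsilon$, and the matrix $J_{ab}=\langle\partial_by_a(0)\rangle_0$ is invertible.*

*Proof.* We claim that for nonzero $f\in\mathcal F$, the function $\operatorname{Tr}f$ is nonconstant on matrix pairs of some size. Let $k$ be the largest number of $\mathcal O$'s in a word of $f$. If $k=0$, use $1\times1$ matrices and the linear independence of exponentials. Otherwise take $H=\operatorname{diag}(E_1,\dots,E_k)$ and extract the coefficient of $\mathcal O_{12}\mathcal O_{23}\cdots\mathcal O_{k1}$. Each word with $k$ insertions contributes the sum of $e^{-\sum_i\beta_iE_i}$ over the rotations of its list of $\beta_i$. Distinct words give disjoint sets of exponentials, which proves the claim.

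The differential of $\operatorname{Tr}f$ can vanish at a direct sum of pairs only if it vanishes at each summand. A direct sum of at most $p$ pairs therefore gives a pair at which the differentials of the $\operatorname{Tr}f_a$ are linearly independent.

Next choose another pair, and $\lambda>0$, for which $\lambda\operatorname{Tr}f_a$ is within $\epsilon/2$ of $W_{0,1}(f_a)$. Take the direct sum of $r$ copies of this pair and one copy of the previous pair, and replace $\lambda$ by $\lambda/r$. For large $r$ the error is less than $\epsilon$, and the differentials are still independent. Let $d$ be the size of the resulting matrices and put $\nu=\lambda d/r$. Choose $p$ tangent directions with an invertible Jacobian.

As $n\to\infty$, the matrices $X_1,X_2$ converge in moments to free variables with atomless Marchenko–Pastur laws. These generate the type II$_1$ factor $L(\mathbb F_2)$ [14], whose trace is $\langle[\,\cdot\,]\rangle_0$ on polynomials. The factor contains a unital copy of the $d\times d$ matrices. By Kaplansky's density theorem, our pair and tangent directions are bounded strong limits of self-adjoint polynomials in the two generators. The traces of the $f_a$ and their first derivatives are continuous under such limits, as one sees by expanding the exponentials. Sufficiently good approximants have the required properties. ∎

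### 4.3 The other topologies

Next we construct random variables with the desired cumulants. This is a form of the Cornish–Fisher expansion [15]. Put $x_a=[X_{a+2}]-1$ for $1\le a\le p$.

**Lemma 6.** *Let $D\ge1$. For $(g,m)\ne(0,1)$ let $w_{g,m}$ be real symmetric tensors on $\mathbb R^p$, with $w_{0,2}$ positive definite. There is a real polynomial map $\eta(x,u)$ into $\mathbb R^p$, with $\eta(0,0)=0$, whose $m$th cumulant has coefficient $w_{g,m}$ at order $u^{g+m-1}$ whenever $1\le g+m-1\le D$.*

*Proof.* After a linear change of coordinates, $w_{0,2}$ is the identity. For any polynomial $\eta$, Lemma 4(ii) gives a formal series in $s\in\mathbb R^p$,
$$
\log\mathbb E\,e^{ns\cdot\eta}=\sum_{g\ge0,\ m\ge1}n^{-(2g+m-2)}\,\frac{\tilde w_{g,m}(s,\dots,s)}{m!}.\tag{4.3}
$$
We fix the terms in increasing order of $k=2g+m-2$.

The components of $\xi=nx$ are independent normalized sums of $n^2$ centered exponential variables. Their moments are polynomials in $1/n$, whose constant terms are the moments of a standard Gaussian vector $\gamma$. So $\eta=x$ gives $\tilde w_{0,1}=0$ and $\tilde w_{0,2}=w_{0,2}$.

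Give $x$ weight one and $u$ weight two. Suppose that $\eta-x$ has only terms of weight at least two, and that (4.3) is correct below order $n^{-k}$, where $k\ge1$. Let $R_{g,m}(s)=(w_{g,m}-\tilde w_{g,m})(s,\dots,s)/m!$, and add to $\eta$ the polynomial
$$
\theta(x,u)=\sum_{2g+m-2=k}\frac{u^g}{m}\,e^{-u\nabla^2/2}\,\nabla R_{g,m}(x).
$$
It has weight $k+1$, so $n\theta=n^{-k}\theta(\xi,1)$. Since $n\eta=\xi+O(1/n)$, the lower orders of (4.3) are unchanged. The coefficient of $n^{-k}$ changes by
$$
\frac{\mathbb E\big[s\cdot\theta(\gamma,1)\,e^{s\cdot\gamma}\big]}{\mathbb E\,e^{s\cdot\gamma}}=s\cdot\mathbb E\,\theta(s+\gamma,1)=\sum\frac{s\cdot\nabla R_{g,m}(s)}{m}=\sum R_{g,m}(s),
$$
which is the required correction. We stop at $k=2D$. ∎

We now let the parameters $t$ in (4.2) be scalars. They will cancel the fluctuations of $y(0)$ and replace them by $\eta$.

**Proposition 7.** *Assume condition (b) of Theorem 1, and let $D\ge1$ and $\epsilon>0$. There are $\nu>0$ and self-adjoint trace polynomials $h,o$ in the $X_a$ and $u$ such that $\nu^{2-2g-m}w_{g,m}(h,o)$ is within $\epsilon$ of $W_{g,m}$ on all tuples from $f_1,\dots,f_p$, whenever $g+m-1\le D$.*

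*Proof.* Perturb $W_{0,2}$ slightly so that it is positive definite on the span of the $f_a$. Take $\nu$ and $y(t)$ from Lemma 5. Apply Lemma 6 to the tensors $\nu^{2g+m-2}W_{g,m}$, and put $y^\circ=\langle y(0)\rangle_0+\eta$.

Because scalars are central, $y(t)$ is an entire power series in $t$ with scalar coefficients. If $t$ and $t'$ have entries in $\mathfrak m$, taking divided differences of this series gives
$$
y(t')-y(t)=(J+\Theta)(t'-t),
$$
where $\Theta$ depends on $t,t'$ and has entries in $\mathfrak m$. Here we used that $\langle\cdot\rangle_0$ is continuous and multiplicative. Define self-adjoint scalars by
$$
t^{(0)}=0,\qquad z^{(k)}=y(t^{(k)})-y^\circ,\qquad t^{(k+1)}=t^{(k)}-J^{-1}z^{(k)}.
$$
The entries of $z^{(0)}$ lie in $\mathfrak m$, and $z^{(k+1)}=-\Theta J^{-1}z^{(k)}$. By induction the entries of $z^{(k)}$ lie in $\mathfrak m^{k+1}$.

By Lemma 4(iii), all moments of $y(t^{(2D)})$ and $y^\circ$ agree through order $u^D$, and so do their cumulants. The two arguments of $f_a$ in (4.2), at $t=t^{(2D)}$, therefore have the required amplitudes. They are limits in $\mathcal A$ of self-adjoint trace polynomials in the $X_a$ and $u$, and the amplitudes are continuous. ∎

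## 5 Quadratic networks

The pair $(h,o)$ contains traces, explicit powers of $n$, and words of high degree. We remove all three by averaging over additional matrices.

A *network* has vertices $0,\dots,R$ and an $n\times n$ matrix $C_{jk}=C_{kj}^\dagger$ on each edge $\{j,k\}$ of the complete graph. The edges are ordered. Each edge is either a *source*, which carries an independent Ginibre matrix, or a *gate*, which carries
$$
C_{jk}=Q_{jk}:=\sum_{l\ne j,k}c_{jlk}\,C_{jl}C_{lk}.\tag{5.1}
$$
The $c_{jlk}$ are constants, and only earlier edges may appear in $Q_{jk}$. Edges that we do not mention are sources. The two *outputs* are
$$
\sum_{k\ne0}\alpha_k\,C_{0k}C_{k0},\qquad \sum_{k\ne0}\alpha_k'\,C_{0k}C_{k0},\qquad \alpha_k,\alpha_k'\in\mathbb R.\tag{5.2}
$$

**Proposition 8.** *Let $h,o$ be self-adjoint trace polynomials in independent Wishart matrices $X_a$ and $u$. There are networks whose outputs satisfy $w_{g,m}(h^{(r)},o^{(r)})\to w_{g,m}(h,o)$ pointwise for all $g,m$ as $r\to\infty$. At each fixed $n$, the outputs also converge in probability to $(h,o)$.*

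*Proof.* We proceed in three steps.

*Removing traces.* Let $A=X-1$ and $A'=X'-1$, where $X,X'$ are new independent Wishart matrices. Wick's theorem gives $\mathbb E[A_{ab}A_{cd}]=\delta_{ad}\delta_{bc}/n$. For any fixed matrix $w$ it follows that
$$
\mathbb E[AwA]=[w]\,\mathbf 1,\qquad \mathbb E[AA'AA']=u\,\mathbf 1 .
$$
Use new matrices in this way for each bracket and each factor of $u$, and then take Hermitian parts. This writes $h$ and $o$ as conditional expectations of ordinary self-adjoint polynomials in Wishart matrices, given the original $X_a$.

*Reducing the degree.* Represent each Wishart matrix, old or new, as $X_a=C_{0a}C_{a0}$, using a vertex $a$ and a source $C_{0a}$. Start a chain at a new vertex $b$ with a source $C_{b0}$. Given the current end $b$ of the chain, add two vertices $b',b''$, with sources $C_{b'b},C_{b''b'}$ and gates
$$
\begin{aligned}
C_{b'0}&=C_{b'b}C_{b0},& C_{b'a}&=C_{b'0}C_{0a},\\
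C_{b''a}&=C_{b''b'}C_{b'a},\qquad& C_{b''0}&=C_{b''b'}C_{b'0}+z\,C_{b''a}C_{a0}.
\end{aligned}
$$
Then $C_{b''0}=C_{b''b'}C_{b'b}C_{b0}(1+zX_a)$. After $k$ such steps the end of the chain carries
$$
C_{b0}=TF_z,\qquad F_z=(1+z_1X_{a_1})\cdots(1+z_kX_{a_k}),
$$
where $T$ is a product of new independent Ginibre matrices. Since $\mathbb E\,T^\dagger T=1$, the average of $C_{0b}C_{b0}$ over $T$ is $F_z^\dagger F_z$.

If each $z_i$ runs over the cube roots of unity, then
$$
3^{-k}\sum_z\bar z_1\cdots\bar z_k\,F_z^\dagger F_z=X_{a_1}\cdots X_{a_k}.
$$
So every polynomial is a complex combination of expressions $F_z^\dagger F_z$. Taking Hermitian parts, every self-adjoint polynomial is a real combination of them. With one chain for each term, we obtain a network whose outputs $\hat h,\hat o$ have conditional expectations $h,o$, given the original $X_a$.

*Averaging.* Take $r$ copies of this network that share vertex $0$ and the original $X_a$, and are otherwise independent. Let $h^{(r)},o^{(r)}$ be the averages of their outputs. Convergence at fixed $n$ is the law of large numbers.

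We have $\|h^{(r)}\|\le\|\hat h\|$ and $\|o^{(r)}\|\le\|\hat o\|$. The bounds in Lemma 4 do not depend on the number of letters. Hence truncating the exponentials in thermal words changes each coefficient of a moment by an amount that is small uniformly in $r$.

It remains to treat a product of traces of monomials in $h^{(r)},o^{(r)}$. This product is an average over assignments of a copy to each factor. When the copies are distinct, conditional independence makes its expectation equal to that for $(h,o)$ at every $n$. The other assignments are a fraction $O(1/r)$ of the total, and their terms have bounded norm. So every coefficient of every moment converges, and the same holds for cumulants. ∎

## 6 The constrained two-matrix model

### 6.1 The potential

Given a network, add one vertex $\star=R+1$ and put $B=R+2$ and $N=Bn$. Choose $\delta>0$, $\Lambda\ge1$, $M>0$ and $L>2M$. Take the bands $I_j=[jL-M,jL+M]$ for $0\le j\le\star$.

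Now define $C_{jk}$ by (3.1), and $Q_{jk}$ by the sum in (5.1). Let $h_0,o_0$ be the expressions (5.2), and put $h_j=jLP_j$ and $o_j=0$ for $j\ge1$. With $|C|^2=CC^\dagger$, the potential is
$$
\begin{aligned}
B\,V={}&\sum_{\rm sources}|C_{jk}|^2+\frac1{\delta^2}\sum_{\rm gates}|C_{jk}-Q_{jk}|^2\\
&+\frac1{2\delta^2}\sum_j\Big((P_jH-h_j)^2+(P_j\mathcal OP_j-o_j)^2\Big)\\
&+\Lambda\sum_{j\ne\star}\Big((C_{\star j}C_{j\star}-P_\star)^2+(C_{j\star}C_{\star j}-P_j)^2\Big).
\end{aligned}\tag{6.1}
$$
Each $C_{jk}$ is linear in $\mathcal O$, and each $P_j$ is a locally constant function of $H$ on $\Sigma$. So (6.1) has the form (2.1), is independent of $N$, and is a sum of squares as in Theorem 1(c).

The integral runs over all filling numbers $n_j$. The last line of (6.1) penalizes unequal fillings, because a rectangular $C_{\star j}$ has zero modes. Call the sector with all $n_j=n$ *balanced*.

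### 6.2 Solving the model

Use the flat measure (3.2) and make the substitutions
$$
C_{jk}=\begin{cases}G_{jk}&\text{on sources,}\\ Q_{jk}+\delta\,G_{jk}&\text{on gates,}\end{cases}\qquad H_j=h_j+\delta\,G_j,\qquad \mathcal O_{jj}=o_j+\delta\,G_j'.\tag{6.2}
$$
The system is triangular, so its Jacobian is constant. The first two lines of (6.1) become Gaussian.

In the balanced sector, write the polar decomposition $C_{\star j}=S_j^{1/2}U_j$. For a square complex matrix, the flat measure is proportional to the flat measure on $S_j>0$ times the Haar measure on $U_j$. Put $S_j=1+Y_j/(2\sqrt\Lambda)$. The last line of (6.1) then gives $Y_j$ the GUE weight. A change of basis in band $j$ removes $U_j$, and it changes neither the traces nor the law of the other variables.

The balanced sector is therefore described by independent Ginibre matrices $G_{jk}$ and GUE matrices $G_j,G_j',Y_j$, conditioned on the event
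$$
\mathcal E=\{\operatorname{spec}H_j\subset I_j\text{ for all }j,\quad S_j>0\text{ for all }j\ne\star\}.
$$
The other sectors are estimated in appendix B, with the following result.

**Lemma 9.** *There is a constant $c_1$, depending only on the network and $\delta$, such that for every $n$ the weight of a sector relative to the balanced one is at most*
$$
\mathbb P(\mathcal E)^{-1}\exp\Big(-\big(\Lambda-c_1(1+\log\Lambda)\big)\,n\sum_j|n_j-n_\star|\Big).\tag{6.3}
$$
*With a fixed product of thermal traces inserted, each sector converges absolutely and obeys the same bound up to a factor polynomial in $n$.*

**Proposition 10.** *Let a network have outputs $(h,o)$, and let $\nu>0$. For suitable $\delta,M,\Lambda,L$, the potential (6.1) with $\mathcal N=B\nu$ is a convergent model. Any finite set of values of its amplitudes can be made arbitrarily close to those of $\nu^{2-2g-m}w_{g,m}(h,o)$.*

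*Proof.* Fix $\delta$. By (6.2), the matrices $H_j-jL$ are polynomials in the letters, and they do not depend on $M$, $\Lambda$ or $L$. Choose $M$ larger than their norms in $\mathcal A$. Choose $\Lambda>c_0^2$ with $\Lambda-c_1(1+\log\Lambda)\ge1$.

Then $\Omega\subset\mathcal E$, and $S_j^{1/2}$ belongs to $\mathcal A$ by the binomial series. There are at most $(N+1)^B$ sectors. By Lemma 9, the unbalanced ones make exponentially small contributions to all moments.

In the balanced sector, (3.1) reads
$$
(j-k)L\,\mathcal O_{jk}+(H_j-jL)\mathcal O_{jk}-\mathcal O_{jk}(H_k-kL)=-iC_{jk}.
$$
A Neumann series solves this equation in $\mathcal A$, with
$$
\|\mathcal O_{jk}\|\le\frac{\|C_{jk}\|}{L-2M}.\tag{6.4}
$$
Expanding in blocks, we find that on $\Omega$ the quantity $n^{-1}\operatorname{Tr}f(H,\mathcal O)$ is given by a scalar $F_f\in\mathcal A$.

On all of $\mathcal E$, the matrix $H$ is bounded and (6.4) holds for the Hilbert–Schmidt norm. So thermal traces are bounded by a polynomial in $n$ and the norms of the letters. By (4.1) and Cauchy–Schwarz, the contribution of $\mathcal E\setminus\Omega$ is exponentially small. Parts (i) and (ii) of Lemma 4 now give the expansion (2.2), with coefficients computed from the $F_f$.

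Let $L\to\infty$. In the block expansion of a thermal word, each term that visits a band $j\ge1$ contains a factor $e^{-\beta H_j}$, whose norm is at most $e^{-\beta(L-M)}$. The other factors stay bounded. Hence $F_f\to[f(H_0,\mathcal O_{00})]$ in $\mathcal A$.

Finally, $H_0$ and $\mathcal O_{00}$ depend polynomially on $\delta$ and reduce to $h$ and $o$ at $\delta=0$. Taking $\delta$ small and then $L$ large proves the claim. ∎

*Proof that (b) implies (c) in Theorem 1.* Choose a basis $f_1,f_2,\dots$ of $\mathcal F$. At stage $k$, apply Proposition 7 with $p=D=k$ and $\epsilon=1/k$. Approximate the resulting finite list of amplitudes within $1/k$ by a network, using Proposition 8. Approximate these within $1/k$ by a model (6.1), using Proposition 10. Every amplitude converges as $k\to\infty$. ∎

### 6.3 Beyond the genus expansion

We can also keep $n$ fixed and let $N\to\infty$ through the number of bands.

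**Theorem 11.** *Let $(H^\circ,\mathcal O^\circ)$ be any random pair of $n\times n$ Hermitian matrices. There is a sequence of potentials (6.1), each evaluated at $N=Bn$, whose thermal traces converge in finite-dimensional distributions to those of $(H^\circ,\mathcal O^\circ)$.*

*Proof.* By a diagonal argument it is enough to approximate the joint law of finitely many traces. We may assume that the pair is bounded. Since $[X_3]$ has no atoms, we can realize the pair as a Borel function of $[X_3]$.

Almost surely there is a unitary $U$, unique up to a phase, such that $U^\dagger X_1U$ is diagonal with increasing entries and $U^\dagger X_2U$ has a positive first row. Then $(UH^\circ U^\dagger,U\mathcal O^\circ U^\dagger)$ is a bounded function of $(X_1,X_2,X_3)$ that is equivariant under conjugation.

The Wishart law has an exponential moment, so polynomials in the entries are dense in $L^2$. Averaging an approximant over $U(n)$ makes it equivariant without increasing the error. Every equivariant polynomial map from matrix tuples to matrices is a trace polynomial [16]. Thus self-adjoint trace polynomials approximate our pair in probability. By Proposition 8, so do the outputs of a network.

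Now choose $\delta$ so small that $(H_0,\mathcal O_{00})$ is close to these outputs in probability. Choose $M$ and $\Lambda$ so large that $\mathbb P(\mathcal E)$ is close to one and, by (6.3), the unbalanced sectors have small total probability. As $L\to\infty$, the bands $j\ge1$ drop out of the thermal traces as before. ∎

Examples include the SYK ensemble at any finite number of fermions, with any Hermitian operator, and any single instance of it.

## 7 Discussion

### 7.1 Summary of results

JKMS compute cylinder amplitudes from the exact disk correlators of a given model. Our models are consistent with this, since their disk correlators agree only in the limit. Theorem 1 shows that positivity is the only condition on the cylinder that holds for every way of taking the limit. In particular, the limiting disk and cylinder do not determine any other topology.

Given (C), the UV divergence and the instability found in [1] come from the choice of regulator. By the same token, the existence of some single-trace dual cannot distinguish one finite prescription for the wormholes from another, provided that both have a positive semidefinite cylinder.

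### 7.2 Other ETH ensembles

JKMS introduced potentials that are squares of quadratic constraints. They also noticed that rescaling $\mathcal O_{ab}$ produces a double-trace Jacobian, and that this lets one choose the empty double-trumpet at the level of diagrams. Equation (3.2) uses the same Jacobian. The additions here are the control of all insertions and all topologies, and the convergence of the integral.

Several other ingredients have precedents. Auxiliary matrices are known to generate multi-trace terms, and Fliss and Frenkel [17, section 2.2] remark that very general weights should arise this way. Using the eigenvalues of one matrix to label other fields recalls quenched reduction [18]. The use of simple gadgets to simulate general models parallels the universal spin models of [19]. Wormholes in pure JT gravity were cancelled by a double-trace deformation in [20]. Finally, [7] treats multi-cycle ETH functions as independent data, and Theorem 1 shows that limits of single-trace models also leave such data free, apart from positivity.

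### 7.3 Future directions

Our models use hard walls, many bands, and values of $N$ divisible by the number of bands. Their potentials are not even in $\mathcal O$, and we have no useful bound on the number of bands needed for a given accuracy. We do not know whether Theorem 1 holds when $\Sigma$ is required to be one interval.

Theorem 1 concerns limits of coefficients. It does not produce one double-scaled ensemble whose asymptotic series is a prescribed genus expansion. It also does not decide the conjectures of [1] about the Selberg and $q$-deformed regulators. It would be valuable to find a physical condition on the high-energy states that excludes our examples and selects the scalar determinant.

## Appendix A: Gaussian estimates

We prove Lemma 4. Let $\mu=[w_1]\cdots[w_k]$ have $\ell\ge1$ letters. By Wick's theorem,
$$
\mathbb E\mu=\sum_\pi u^{e(\pi)},\qquad e(\pi)=\sum_c(g_c+k_c-1).\tag{A.1}
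$$
Here $\pi$ runs over the allowed pairings. The index $c$ runs over the connected components of the associated surface, with $g_c$ the genus and $k_c$ the number of traces. Let $\langle\mu\rangle_e\ge0$ count the pairings with $e(\pi)=e$, and set $\langle u^d\mu\rangle=u^d\langle\mu\rangle$.

We bound these coefficients through a value at finite $n$, in the spirit of [21]. For $n\ge\ell$, Hölder's inequality and (4.1) give $\mathbb E|\mu|^2\le c_0^{2\ell}$. Taking $n=\ell$ yields
$$
\sum_e\langle\mu\rangle_e\,\ell^{-2e}\le c_0^\ell .\tag{A.2}
$$
Thus $\langle\mu\rangle_e\le\ell^{2e}c_0^\ell\le C_e(2c_0)^\ell$, where $C_e$ depends only on $e$. This proves boundedness.

For (i), first let $n\ge\ell$. By (A.2), the terms of (A.1) with $e>D$ sum to at most $(\ell/n)^{2D+2}c_0^\ell$. Inserting $\mathbf 1_\Omega$ changes the expectation by at most $\mathbb P(\Omega^c)^{1/2}c_0^\ell$. If instead $n<\ell$, then $|\mathbb E[\mathbf 1_\Omega\mu]|$ and $\sum_{e\le D}\langle\mu\rangle_eu^e$ are each at most $(\ell/n)^{2D+2}c_0^\ell$. In both cases
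$$
\Big|\mathbb E[\mathbf 1_\Omega\mu]-\sum_{e\le D}\langle\mu\rangle_eu^e\Big|\le C\,u^{D+1}\|\mu\|,
$$
where $C$ depends only on $D$ and the number of letters. The same bound follows for $u^d\mu$, and summing over monomials proves (i).

A cumulant of $m$ scalar monomials is the sum over those pairings that connect all $m$ factors. Such a pairing has $\sum_c(k_c-1)\ge m-1$. This proves (ii) for monomials, and the general case follows by continuity.

The case $m=2$ of (ii) shows that $\langle\cdot\rangle_0$ is multiplicative. A cumulant of $m$ elements of $\mathfrak m$ is divisible by $u^{\lceil m/2\rceil}$. This holds by definition for $m=1$ and by (ii) for $m\ge2$. Expanding a product of $2D+1$ such elements in cumulants proves (iii). ∎

## Appendix B: Filling numbers

We prove Lemma 9. For an edge $\{\star,j\}$, let $a\le b$ be the numbers $n_j,n_\star$ in increasing order. The edge contributes the integral
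$$
\int dC\,\exp\Big(-n\Lambda\big(2\operatorname{Tr}(CC^\dagger-1)^2+b-a\big)\Big)
$$
over complex $a\times b$ matrices. The complex Wishart formula [22] is
$$
\int dC\,F(CC^\dagger)=\frac{\pi^{ab-a(a-1)/2}}{\prod_{k=b-a}^{b-1}k!}\int_{S>0}dS\,(\det S)^{b-a}F(S).
$$
Use $\det S\le e^{\operatorname{Tr}(S-1)}$ and extend the integral to all Hermitian $S$. The edge then contributes at most
$$
\Pi_j=e^{-n\Lambda(b-a)}\,\frac{\pi^{ab}(2\pi)^{-a(a-1)/2}}{\prod_{k=b-a}^{b-1}k!}\Big(\frac{\pi}{2n\Lambda}\Big)^{a^2/2}e^{a(b-a)^2/(8n\Lambda)}.
$$

The substitutions (6.2) make sense in every sector. Dropping the conditions on the spectra of the $H_j$, we bound the weight of the sector by
$$
\bar Z=\omega_N\prod_j\frac{(2\pi\delta^2/n)^{n_j^2}}{2^{n_j(n_j-1)}\,\omega_{n_j}}\ \prod_{j<k<\star}\Big(\frac{\pi\sigma_{jk}^2}{n}\Big)^{n_jn_k}\prod_{j\ne\star}\Pi_j ,\tag{B.1}
$$
where $\sigma_{jk}=1$ on sources and $\sigma_{jk}=\delta$ on gates. In the balanced sector the exact weight is $\bar Z\,\mathbb P(\mathcal E)$.

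Put $\Phi(m)=\sum_{k<m}\log(k!/n^k)$. For $0\le k\le Bn$ we have $e^{-n}\le k!/n^k\le B^{Bn}$, so the increments of $\Phi$ are $O(n)$. Write all the factorials in (B.1), other than those in $\omega_N$, in terms of $\Phi$. The explicit powers of $n$ then combine to
$$
n^{-N(N+1)/2}\prod_{j\ne\star}n^{a/2},
$$
whose first factor is the same in every sector.

Let $d=\sum_j|n_j-n_\star|$. Up to a constant common to all sectors, $\log\bar Z+n\Lambda d$ is a sum of boundedly many terms of three kinds:

* the values $\Phi(n_j)$, $-\Phi(b)$ and $\Phi(b-a)$;
* polynomials of degree at most two in $n_j,a,b$, with coefficients $O(1+\log\Lambda)$;
* the terms $\tfrac a2\log n$ and $a(b-a)^2/(8n\Lambda)$.

The numbers $n_j,a,b$ are at most $Bn$ and lie within $2d$ of $n$, while $b-a\le d$. Each term therefore differs from its balanced value by $O((1+\log\Lambda)nd)$, with constants that depend only on the network and $\delta$. This proves (6.3).

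In every sector, $H$ is bounded and (6.4) holds for the Hilbert–Schmidt norm. A fixed product of thermal traces is thus bounded by a polynomial in $n$, the Hilbert–Schmidt norms of the Gaussian variables in (6.2), and the $\operatorname{Tr}S_j$. Under the Gaussian measures used above, the mean of $S_j$ is $1+(b-a)/(4n\Lambda)$, which is bounded. The moments of all these quantities grow at most polynomially in $n$, uniformly over sectors. This proves the statement about insertions. ∎
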